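# OPTIMAL GAIN CONTROL OF RECURSIVE ESTIMATION FOR GAUSSIAN INPUTS OF ARBITRARY COVARIANCE

Claude

*Autonomous unpublished manuscript*

The stochastic approximation (LMS) estimator is considered for Gaussian inputs that are independent in time and have a known covariance matrix. The scalar gains are fixed in advance and otherwise unrestricted. For every covariance matrix, one integral of the spectrum determines, up to absolute multiplicative and additive constants, the logarithm of the speed-up of the best gain sequence over the best constant gain. In a fixed dimension the optimal time constant itself is found up to a constant factor.

## 1. INTRODUCTION

The user of a recursive estimator wants to know how soon a given accuracy can be reached and which gains reach it. Markl [1] solved this control problem for Gaussian inputs whose covariance matrix $H$ is a multiple of the identity; see also [2]. The mean square error is then a complete state, the locally optimal gain is globally optimal, and without noise a constant gain is the best one. Convergence is slowest, however, when the eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ of $H$ are spread out. In that case the argument of [1] does not apply.

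This paper treats every known $H$, for Gaussian inputs independent in time and for all predetermined gain sequences. We measure the initial convergence by its time constant, the number of samples per reduction of the mean square error by the factor $e$. The best constant gain has a time constant $\tau_c$ of the order $\operatorname{tr}H/\lambda_n$. Let $\tau^*$ be the optimal time constant, and put

$$W(H)=\int_{1/\lambda_1}^{1/\lambda_n}\frac{ds}{s\sqrt{1+s\operatorname{tr}(He^{-sH})}}. \tag{1.1}$$

The main result (Theorem 5.1) is

$$c\,e^{cW(H)}\le \tau_c/\tau^*\le C\,e^{32W(H)}, \tag{1.2}$$

where $c,C>0$ depend neither on $H$ nor on $n$. Thus gain control gives an unbounded speed-up on a family of inputs if and only if $W$ is unbounded on it. As $n\to\infty$, the speed-up stays bounded for each power law $\lambda_j=j^{-\nu}$. For $\lambda_j=\exp(-j^\nu)$, $0<\nu\le1$, it is unbounded exactly when $\nu\ge1/3$.

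For fixed $n$ we show that $\tau^*$ has the order $\prod_{j<n}\ln(e\lambda_j/\lambda_{j+1})$, whereas $\tau_c$ has the order $\prod_{j<n}\lambda_j/\lambda_{j+1}$ (Theorem 6.1). Output noise adds a separate explicit term to the asymptotic estimation time (Theorem 3.1).

The state equation for general $H$ is classical [3, 4]. Gains adapted to the spectrum are designed in [5–8], mostly for power laws and within a range of small or bounded gains. The short-sightedness of locally optimal gains is discussed in [9]. For exact gradients, acceleration by occasional unstable steps goes back to Young [10], and recursive arrangements of such steps appear in [11–13]. Stochastic versions for classes of convex problems with bounded gradient variance are studied in [14, 15].

The closest results are those of Oymak [16] and Kelner et al. [17]. They show that gaps between groups of eigenvalues cost only logarithmic factors, and [17] includes stochastic least squares with averaged gradients. Our constructions use the same idea of nesting long and short steps. What Theorem 6.1 adds is the exact order, with one sample per step. Theorem 5.1 needs no gaps. We know of no earlier two-sided bound of this kind for an arbitrary spectrum.

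Sections 2 and 3 describe the model and the control problem, and Section 4 treats the constant control. The main theorem is proved in Section 5. Fixed dimension is the subject of Section 6 and non-Gaussian inputs of Section 7.

## 2. THE IDENTIFICATION MODEL

We write

- $z_t,\ y_t,\ \eta_t$ for the $n$-dimensional input, the scalar output and the noise,
- $b,\ \hat b_t,\ d_t=b-\hat b_t$ for the parameter vector, its estimate and the error,
- $\gamma_t$ for the scalar gain.

The system and the estimator are

$$y_t=z_t^Tb+\eta_t,\qquad \hat b_t=\hat b_{t-1}+\gamma_t(y_t-z_t^T\hat b_{t-1})z_t. \tag{2.1}$$

All $z_t,\eta_t$ are independent, $z_t\sim N(0,H)$, $\mathsf E\eta_t=0$ and $\mathsf E\eta_t^2=\sigma^2$. The gains may depend on these statistics but not on the observations. Since (2.1) is invariant under rotations, we take $H$ diagonal.

Inequalities between vectors or matrices are always entrywise. Put $\lambda=(\lambda_1,\dots,\lambda_n)^T$ and

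$$D(s)=e^{-2sH},\qquad K(s)=\lambda^TD(s)\lambda,\qquad \theta(s)=\sum_i\lambda_ie^{-s\lambda_i},$$

$$\Theta(s)=\theta(s)+\frac1s,\qquad g(s)=\sqrt{\frac{s}{\Theta(s)}},\qquad \varphi(s)=\frac{g(s)}s=\frac1{\sqrt{1+s\theta(s)}}\le1 .$$

The functions $K,\theta,\Theta$ decrease to zero, $g$ increases to infinity, and $W=\int_{1/\lambda_1}^{1/\lambda_n}\varphi(s)\,ds/s$. We also put $s_0=1/\operatorname{tr}H$. Then $s_0|\lambda|\le1$ and $\varphi(s_0)\ge1/\sqrt2$.

**Lemma 2.1.** For $0<s\le d$,

$$\sum_{t\ge0}K(d+ts)\le\theta(d)/s. \tag{2.2}$$

Proof. The sum is at most $K(d)+s^{-1}\int_d^\infty K\le\theta(d)/(ed)+\theta(2d)/(2s)$. □

## 3. CONTROL OF THE ESTIMATION PROCESS

The state is the vector $m_t$ of the mean squares of the coordinates of $d_t$. The trajectory is the sequence $S_t=\mathsf E|d_t|^2=\sum_i m_{t,i}$. From $d_t=(I-\gamma_tz_tz_t^T)d_{t-1}-\gamma_t\eta_tz_t$ and the Gaussian identity $\mathsf E\{z_i^2(z^Td)^2\}=\lambda_i\,d^THd+2\lambda_i^2d_i^2$ we get the state equation [3, 4]

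$$m_t=A(\gamma_t)m_{t-1}+\gamma_t^2\sigma^2\lambda,\qquad A(\gamma)=I-2\gamma H+2\gamma^2H^2+\gamma^2\lambda\lambda^T. \tag{3.1}$$

Since $0\le A(|\gamma|)\le A(\gamma)$, it suffices to consider gains $\gamma\ge0$. For these,

$$D(\gamma)\le A(\gamma)\le M(\gamma):=D(\gamma)+3\gamma^2\lambda\lambda^T. \tag{3.2}$$

The $i$-th column of $A(\gamma)$ has the sum

$$1-\gamma\lambda_i(2-2\gamma\lambda_i-\gamma\operatorname{tr}H). \tag{3.3}$$

Consequently

$$S_t\le(1-\gamma_t\lambda_n)S_{t-1}+\gamma_t^2\sigma^2\operatorname{tr}H\qquad\text{if }\gamma_t\le s_0/3. \tag{3.4}$$

A finite control $w=(\gamma_1,\dots,\gamma_T)$ will be called a *word*. It has $|w|=T$ letters, the *total gain* $\ell(w)=\sum\gamma_t$ and the matrix $A_w=A(\gamma_T)\cdots A(\gamma_1)$. The matrix $M_w$ is defined likewise. With $\rho$ denoting the spectral radius, the *optimal time constant* is given by

$$\frac1{\tau^*}=\sup_w\frac{-\ln\rho(A_w)}{|w|}. \tag{3.5}$$

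The same supremum over one-letter words defines $1/\tau_c$. Both time constants are finite by (3.4). They are positive because $A(\gamma)\ge I/2$.

Let $T^*$ be the least length of a control that gives $S_T\le\varepsilon$ for all initial errors with $|d_0|^2\le S_0$. The next theorem reduces the minimum-time problem to the study of $\tau^*$. Its noise term is obtained by taking the remaining total gain as the variable, a device used for bounded gains in [7, 8].

**Theorem 3.1.** Let $H$ be fixed and $L=\int_0^\infty\sqrt{\theta(2s)}\,ds$. As $S_0/\varepsilon\to\infty$, uniformly in $\sigma^2\ge0$,

$$T^*=(1+o(1))\Big(\tau^*\ln\frac{S_0}\varepsilon+\frac{L^2\sigma^2}\varepsilon\Big). \tag{3.6}$$

Proof. By homogeneity let $\varepsilon=1$. Fix a small $\zeta>0$. The terms $O(\cdot)$ may depend on $H$ and $\zeta$.

*Lower bound.* Choose $r^*$ with $\int_0^{r^*}\sqrt{\theta(2s)}\,ds\ge(1-\zeta)L$. For a successful control put $r_t=\gamma_{t+1}+\dots+\gamma_T$. By (3.2),

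$$S_0e^{-2\lambda_nr_0}\le1,\qquad \sigma^2\sum_t\gamma_t^2\theta(2r_t)\le1.$$

Thus $r_0>r^*$ for large $S_0$. Let $t_0$ be the first index with $r_{t_0}<r^*$. The intervals $[r_t,r_{t-1}]$, $t\ge t_0$, cover $[0,r^*]$, so $\sum_{t\ge t_0}\gamma_t\sqrt{\theta(2r_t)}\ge(1-\zeta)L$. The Cauchy inequality gives

$$T-t_0+1\ge(1-\zeta)^2L^2\sigma^2.$$

By (3.5), the matrix of the first $t_0$ steps has a column sum of at least $e^{-t_0/\tau^*}$. Hence $S_0e^{-t_0/\tau^*}e^{-2\lambda_1r^*}\le1$, that is, $t_0\ge\tau^*\ln S_0-O(1)$. We add the two bounds.

*Upper bound.* Repeating a word that nearly attains (3.5), we reach $S\le1+O(\sigma^2)$ in $(1+\zeta)\tau^*\ln S_0+O(1)$ steps. If $\sigma^2\le1$, then by (3.4) a further $O(1)$ steps with a small constant gain give $S\le1$.

Let $\sigma^2>1$ and $\bar\gamma=\zeta s_0\lambda_n/(3\lambda_1)$. By (3.4), $O(1)$ steps with the gain $\bar\gamma$ give $\lambda_1S\le\zeta\sigma^2$, and gains not exceeding $\bar\gamma$ preserve this inequality. For such gains

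$$m_t\le D(\gamma_t)m_{t-1}+(1+3\zeta)\sigma^2\gamma_t^2\lambda .$$

For $a>0$ put $x_0=0$ and $x_{k+1}=x_k+\min\{\bar\gamma,\,a/\sqrt{\theta(2x_k)}\}$. Stop when $e^{-2\lambda_nx_k}\sigma^2\le\lambda_1$, and use the increments as gains in reverse order. We have

$$\Sigma:=\sum_k(x_{k+1}-x_k)\sqrt{\theta(2x_k)}\le e^{\lambda_1\bar\gamma}L\le(1+\zeta)L .$$

The final error is at most $\zeta+(1+3\zeta)\sigma^2a\Sigma$, and the number of these steps is at most $\Sigma/a+O(1+\ln\sigma^2)$. Take $a=(1-\zeta)/\big((1+3\zeta)(1+\zeta)L\sigma^2\big)$. Since $\zeta$ is arbitrary, (3.6) follows. □

For $H=\lambda_1I$ one has $1/\tau^*=\ln\frac{n+2}{n+1}$ and $L^2=n/\lambda_1$, in agreement with [1].

## 4. THE CONSTANT CONTROL

**Theorem 4.1.** For every $H$,

$$\frac{\operatorname{tr}H}{4\lambda_n}\le\tau_c\le\frac{3\operatorname{tr}H}{\lambda_n}. \tag{4.1}$$

If $\sigma=0$ and $d_0\ne0$, every nonincreasing trajectory is bounded below by a positive multiple of $\exp(-4\lambda_nt/\operatorname{tr}H)$.

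Proof. The upper bound follows from (3.4). By (3.3), a gain $\gamma\ge2s_0$ increases $S$ in every nonzero state. By (3.2), a smaller gain multiplies $m_{t,n}$ by at least $e^{-4\lambda_ns_0}$. This coordinate is positive after the first nonzero gain. □

The locally optimal control has a nonincreasing trajectory. A substantially faster control must therefore increase the error at some steps.

## 5. THE OPTIMAL CONTROL

**Theorem 5.1.** There are absolute constants $c,C>0$ such that, under the conditions of Section 2, for every $n$ and every $H$,

$$c\,e^{cW(H)}\le\tau_c/\tau^*\le C\,e^{32W(H)}.$$

The two halves of the proof make one observation precise. A gain of the order $g(s)$ can be applied about once per total gain $s$, and not more often. It adds the fraction $\varphi(s)$ to the total gain at the price of one sample, and these fractions compound over the scales $s$.

We begin with the bound on all controls. It uses a weighted sum of logarithms of the state, as in the variational formulas for the Perron root [18].

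**Lemma 5.1.** $\ \tau^*\ge\dfrac{\operatorname{tr}H}{2\lambda_n}\,e^{-32(W+5)}$.

Proof. Let $\rho(A_w)=e^{-T/\tau}<1$, where $T=|w|$. We may assume that all gains are positive. Start (3.1), with $\sigma=0$, at the positive Perron vector of $A_w$, so that $m_T=e^{-T/\tau}m_0$.

At the step $t$ put $x_i=\gamma_t\lambda_i$ and $p_i=\lambda_im_{t-1,i}/\lambda^Tm_{t-1}$. Then $\sum p_i=1$, and $m_{t,i}/m_{t-1,i}=1-2x_i+(2+1/p_i)x_i^2$. Therefore

$$\frac{m_{t,i}}{m_{t-1,i}}\ge e^{-2\min(x_i,1)},\qquad \frac{m_{t,i}}{m_{t-1,i}}\ge e^{-2p_i}\Big(1+\frac{x_i^2}{2p_i}\Big). \tag{5.1}$$

The second bound holds because $1-2x+(2+\frac1{2p})x^2\ge\frac{1+2p}{1+4p}\ge e^{-2p}$.

Let $G(x)=\sum_t\min(\gamma_t,x)$. We claim that for every $s>0$

$$\#\{t:\gamma_t\ge g(s)\}\le 32\,G(g(s))/s. \tag{5.2}$$

Put $N=s\theta(s)$. If $N\le2$, then $g(s)\ge s/\sqrt3$ and (5.2) is obvious. Let $N>2$, and define

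$$\xi_i=s\lambda_i,\qquad \Delta_t=\sum_ie^{-\xi_i}\ln\frac{m_{t,i}}{m_{t-1,i}} .$$

Then $\sum_i\xi_ie^{-\xi_i}=N$ and $\sum_t\Delta_t<0$. By (5.1), always $\Delta_t\ge-2\gamma_t\theta(s)$.

Suppose that $\gamma_t\ge g(s)$, so that $x_i^2\ge\xi_i^2/(2N)$. The indices with $p_i>2\xi_ie^{-\xi_i}/N$ contribute at most $N/2$ to $\sum\xi_ie^{-\xi_i}$. For each of the other indices, concavity of the logarithm gives

$$\ln\Big(1+\frac{x_i^2}{2p_i}\Big)\ge\ln\Big(1+\frac{\xi_ie^{\xi_i}}8\Big)\ge\ln\Big(\frac78+\frac{e^{\xi_i}}8\Big)\ge\frac{\xi_i}8 .$$

Hence $\Delta_t\ge-2+N/16$. Since $g(s)\theta(s)=N/\sqrt{1+N}\ge1$, this implies $\Delta_t\ge-2g(s)\theta(s)+N/16$. Summation over all $t$ proves (5.2).

By (5.2), $\frac d{ds}\ln G(g(s))\le32g'(s)/s$ almost everywhere. Define $\bar s\ge1/\lambda_n$ by $g(\bar s)=1/\lambda_n$. We integrate by parts on $[s_0,1/\lambda_n]$ and use $1/s\le\lambda_n$ on the remaining interval. This gives

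$$\int_{s_0}^{\bar s}\frac{g'(s)}s\,ds\le1+\int_{s_0}^{1/\lambda_n}\varphi(s)\frac{ds}s\le1+2\sqrt e+W\le W+5,$$

where we used $\theta(s)\ge\operatorname{tr}H/e$ for $s\le1/\lambda_1$. As $G(g(s_0))\le Ts_0$, we obtain $G(1/\lambda_n)\le Ts_0e^{32(W+5)}$. Finally, (5.1) with $i=n$ yields $T/\tau\le2\lambda_nG(1/\lambda_n)$. □

We now construct fast controls, working with the majorant $M$ from (3.2). Put

$$E_w=M_w-D(\ell(w))\ge0,\qquad Q=10^4,\qquad \alpha=10^{-4},\qquad \beta(s)=\alpha g(s)^2 .$$

Reversing a word $w$ gives a word $\bar w$ with $M_{\bar w}=M_w^T$. A word $w=\bar w$ is called an *$s$-block* if

$$4s\le\ell(w)\le21s,\qquad E_w\le\beta(s)\lambda\lambda^T,\qquad E_w\lambda\le\lambda/16. \tag{5.3}$$

The matrix $E_w$ of a block is symmetric. For $m\ge0$ define

$$J_s(m)=g(s)^2\sum_{t\ge0}\lambda^TD(4st)m .$$

The next lemma describes the repetition of a block.

**Lemma 5.2.** Let $w$ be an $s$-block with total gain $\ell$. Let $r\ge1$, $0\le m\le2\lambda$ and $\alpha J_s(m)\le1$. Then:

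1) $M_w^rm\le D(r\ell)m+2\alpha J_s(m)\lambda$.

2) If $\ell\le4s'\le4d\le r\ell$, then
$$J_{s'}(M_w^rm)\le24\,\frac{\Theta(d)}{\Theta(s')}+6\cdot2^{-r}\frac{g(s')^2}{\beta(s)}.$$

3) $\rho(M_w)\le\max\{1/2,\ e^{-\lambda_n\ell/2}\}$.

Proof. Write $\beta=\beta(s)$ and $m_t=M_w^tm$. Then

$$m_t=D(t\ell)m+\sum_{u<t}D((t-1-u)\ell)E_wm_u. \tag{5.4}$$

Put $Y_t=\beta\lambda^Tm_t$ for $t\le r$, and $Y_t=\beta\lambda^TD((t-r)\ell)m_r$ for $t>r$. Define

$$k_t=\sum_{i=0}^n\omega_iq_i^{2t},\qquad \omega_0=\tfrac14,\quad q_0=\tfrac12,\qquad \omega_i=\beta\lambda_i^2,\quad q_i=e^{-\lambda_i\ell/2}\quad(i\ge1).$$

We have $k_1\ge1/16$, and $k_t\ge\beta K((t-1)\ell)$ for $t\ge2$. Thus (5.3) and (5.4) give

$$Y_t\le\beta\lambda^TD(t\ell)m+\sum_{u<t}k_{t-u}Y_u. \tag{5.5}$$

By (2.2) and $\ell\ge4s$,

$$\sum_{t\ge1}k_t\le\sum_{t\ge1}\sum_i\omega_iq_i^t\le\frac14+\frac{\beta\theta(s)}s\le\frac12. \tag{5.6}$$

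Summing (5.5) over $t<r$ we get $\sum_{t<r}Y_t\le2\alpha J_s(m)$. Since $E_wm_u\le Y_u\lambda$ for $u<r$, assertion 1) follows from (5.4).

Next, $Y_0\le1$, and for $t\ge1$ the first term of (5.5) is at most $2\beta K(t\ell)\le2k_t$. Hence $Y_t\le3\sum_{j\ge1}(k^{*j})_t$ for $t\ge1$, where $k^{*j}$ is the $j$-fold convolution.

A term of $(k^{*j})_t$ has the form $\prod_{l=1}^j\omega_{i_l}q_{i_l}^{2t_l}$ with $\sum t_l=t$. Mark a factor whose $q_{i_l}$ is the largest, say $q_i$. The term is at most $\omega_iq_i^t$ times the product of $\omega_{i_l}q_{i_l}^{t_l}$ over the unmarked factors. The marked $t_l$ is determined by the others. By (5.6), therefore, $(k^{*j})_t\le j2^{1-j}\sum_i\omega_iq_i^t$, and

$$Y_t\le3\cdot2^{-t}+12\beta K(t\ell/4)\qquad(t\ge1). \tag{5.7}$$

Taking $t=r\to\infty$, with $m$ a small positive multiple of $\lambda$, proves 3).

For 2) put $h=\lfloor4s'/\ell\rfloor$, so that $2s'\le h\ell\le4s'$. By (5.7),

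$$\sum_{t\ge0}\lambda^TD(4s't)m_r\le\frac1\beta\sum_{t\ge0}Y_{r+th}\le\frac{6\cdot2^{-r}}\beta+12\sum_{t\ge0}K(d+ts'/2).$$

It remains to apply (2.2) and multiply by $g(s')^2=s'/\Theta(s')$. □

We next choose the scales. Starting from $s_0$, let $s_{k+1}$ be the least $s\ge Qs_k$ with $\Theta(s)\le\Theta(s_k)/Q$. Write $\Theta_k,g_k,\varphi_k,\beta_k$ for the values at $s_k$. Let $k^*$ be the last index with $s_k\le1/\lambda_n$.

One of the two inequalities defining $s_{k+1}$ is an equality. Hence

$$\int_{s_k}^{s_{k+1}}\varphi(s)\frac{ds}s\le\frac2{\sqrt{s_k\Theta_{k+1}}}\le2\sqrt Q\,(\varphi_k+\varphi_{k+1}).$$

Call $k\le k^*$ *selected* if $\varphi_k\ge2^{-|k-j|}\varphi_j$ for all $j\le k^*$. The index $0$ is selected. For any $j\le k^*$, an index $k\le k^*$ maximizing $2^{-|k-j|}\varphi_k$ is selected, by the triangle inequality, and it satisfies $\varphi_j\le2^{-|k-j|}\varphi_k$. Consequently

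$$W\le4\sqrt Q\,\Big(1+3\sum_{k\text{ selected}}\varphi_k\Big). \tag{5.8}$$

For selected $j<k$ we also have

$$\varphi_j\le2^{k-j}\varphi_k,\qquad Q^{k-j}\le g_k/g_j\le2^{k-j}s_k/s_j\le(s_k/s_j)^2. \tag{5.9}$$

The selected indices immediately before and after $k$ are denoted by $k^-$ and $k^+$.

**Lemma 5.3.** For every selected $k$ there is an $s_k$-block $w_k$ with the following property. The numbers $\ell_k=\ell(w_k)$ and $u_k=|w_k|/\ell_k$ satisfy $u_0=10^6/(4s_0)$ and, for $k>0$,

$$\ell_k\ge16s_k,\qquad 1-\frac{\Gamma_k}{\ell_k}\le\frac{u_k}{u_{k^-}}\le1-\frac{\Gamma_k}{2\ell_k},\qquad\text{where }\ \Gamma_k=\frac{g_k}{400}. \tag{5.10}$$

Proof. Let $w_0$ consist of $10^6$ equal gains with the sum $4s_0$. We expand the product $M_{w_0}$ and use $D\le I$ and $|\lambda|\le1/s_0$. This gives

$$E_{w_0}\le(e^{48/10^6}-1)s_0^2\lambda\lambda^T\le\tfrac12\alpha s_0^2\lambda\lambda^T,$$

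which implies (5.3).

Let $k>0$ be selected, and suppose that the earlier blocks have been built. Below, $j$ and $h$ run over the selected indices smaller than $k$. Put

$$i(j)=\lfloor(j^++k)/2\rfloor,\qquad r_j=\lceil4s_{i(j)}/\ell_j\rceil .$$

Let $v$ be the word formed by $r_j$ copies of $w_j$ for each $j$, in increasing order of $j$. Define $w_k$ as the concatenation

$$w_k=v\ \bar v\ (\Gamma_k)\ v\ \bar v. \tag{5.11}$$

Thus the long step is preceded by decreasing blocks and followed by increasing ones. Clearly $w_k=\bar w_k$.

*a) The total gain.* We have $4s_{i(j)}\le r_j\ell_j\le(4+21/Q)s_{i(j)}$. The function $i(j)$ takes the value $k$ once and each smaller value at most twice. Therefore

$$4s_k\le\ell(v)\le5s_k,\qquad \sum_{j<h}r_j\ell_j\le10\,Q^{-(k-h)/2}s_k. \tag{5.12}$$

In particular $16s_k\le\ell_k\le21s_k$.

*b) The action of $v$ on the vector $\lambda$.* At the start,

$$J_{s_0}(\lambda)\le s_0^2\Big(|\lambda|^2+\frac{\operatorname{tr}H}{8s_0}\Big)\le2 .$$

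To the copies of $w_j$ we apply Lemma 5.2 with $s=s_j$, $s'=s_{j^+}$, $d=s_{i(j)}$ and $r=r_j$. Here $x=d/s\ge Q$ and $r\ge4x/21$. By (5.9),

$$2^{-r}\frac{g(s')^2}{\beta(s)}\le\frac{2^{-4x/21}x^4}\alpha\Big(\frac{s'}d\Big)^4\le\frac{s'}d .$$

The state $m$ reached after these copies thus satisfies

$$J_{s_{j^+}}(m)\le30\,Q^{-\lfloor(k-j^+)/2\rfloor}. \tag{5.13}$$

The initial value $2$ and the bounds (5.13) with $j^+<k$ add up to less than $33$. By assertion 1), the state therefore stays below $(1+66\alpha)\lambda\le2\lambda$. So, by induction on $j$, the hypotheses of Lemma 5.2 hold at every application. We conclude that

$$E_v\lambda\le66\alpha\lambda,\qquad \lambda^TM_v\lambda\le30/g_k^2, \tag{5.14}$$

the second bound being a consequence of (5.13) with $j^+=k$.

*c) The action of $v$ on any $m\ge0$.* Let $R_0,R_1,\dots$ be the values of $\lambda^Tm$ at the boundaries of the blocks of $v$. Suppose that the $t$-th block is a copy of $w_h$. An expansion like (5.4) bounds $R_t$ by $R_0$ plus a nonnegative combination of $R_0,\dots,R_{t-1}$.

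The $t$-th block contributes the coefficient $1/16$. For each $j\le h$, the earlier copies of $w_j$ contribute coefficients whose sum is at most

$$\beta_j\sum_{l\ge0}K(s_h+ls_j)\le\alpha\Theta_h/\Theta_j\le\alpha Q^{j-h}.$$

All coefficients add up to less than $1/2$, so $R_t\le2R_0$ for all $t$.

Further, $\beta_j\le\alpha\ell_j/(4Q\Theta_k)$. By (5.12), the numbers $\beta_j$ summed over all blocks of $v$ give at most $5\beta_k/(4Q)$. The same expansion now yields

$$\lambda^TM_v\le2\lambda^T,\qquad E_v\le(3\beta_k/Q)\,\lambda\lambda^T. \tag{5.15}$$

*d) The block inequalities.* The word $v\bar v$ has the symmetric matrix $X=M_v^TM_v$. Put $F=E_{v\bar v}=E_v^TM_v+D(\ell(v))E_v$. From (5.14) and (5.15),

$$F\le\frac{9\beta_k}Q\lambda\lambda^T,\qquad F\lambda\le67\alpha\lambda,\qquad X\lambda\le2\lambda,\qquad \lambda^TX\lambda=|M_v\lambda|^2\le\frac{60}{g_k^2}.$$

Since $M_{w_k}=XM(\Gamma_k)X$, we have

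$$E_{w_k}\le FX+F+3\Gamma_k^2(X\lambda)(X\lambda)^T .$$

Using $\Gamma_k^2=\beta_k/16$, we obtain

$$E_{w_k}\le\Big(\frac{27}Q+\frac34\Big)\beta_k\lambda\lambda^T\le\beta_k\lambda\lambda^T,\qquad E_{w_k}\lambda\le224\alpha\lambda\le\frac\lambda{16}.$$

So $w_k$ is an $s_k$-block.

*e) The number of letters.* Put $u=u_{k^-}$. By (5.11) and summation by parts,

$$|w_k|=1+4\sum_jr_j\ell_ju_j=(\ell_k-\Gamma_k)u+1+4\sum_{h>0}(u_{h^-}-u_h)\sum_{j<h}r_j\ell_j. \tag{5.16}$$

The last term is nonnegative, which gives the lower bound for $u_k/u_{k^-}$. By the induction hypothesis and (5.9),

$$u_{h^-}-u_h\le u_{h^-}\frac{\Gamma_h}{\ell_h}\le2^{k-h}u\cdot2^{k-h}\frac{\Gamma_k}{16s_k}.$$

By (5.12), the last term of (5.16) is then at most $\frac52\Gamma_ku\sum_{l\ge1}(4/\sqrt Q)^l\le\Gamma_ku/4$. Moreover $\Gamma_ku\ge(Q^ks_0/600)\,2^{-k}u_0\ge4$. Hence $|w_k|\le(\ell_k-\Gamma_k/2)u$, as required. □

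**Proof of Theorem 5.1.** The upper bound follows from Lemma 5.1 and (4.1).

Let $k$ be the last selected index. For selected $h>0$ we have $\Gamma_h/(2\ell_h)\ge\varphi_h/16800$. Thus (5.8) and (5.10) give $u_k\le C_1e^{-c_1W}\operatorname{tr}H$ with absolute constants $c_1,C_1>0$.

Since $\lambda_n\ell_k\le21$, Lemma 5.2 gives $\rho(A_{w_k})\le\rho(M_{w_k})\le e^{-\lambda_n\ell_k/31}$. Hence $\tau^*\le31u_k/\lambda_n$, and (4.1) completes the proof. □

**Corollary 5.1.** Let $\nu$ be fixed, $n\to\infty$ and $\kappa=\lambda_1/\lambda_n$.

1) If $\lambda_j=j^{-\nu}$ with $\nu>0$, then $\tau_c/\tau^*$ is bounded.

2) If $\lambda_j=\exp(-j^\nu)$ with $0<\nu\le1$, then $\ln(\tau_c/\tau^*)$ is bounded for $\nu<1/3$. It has the exact order $\ln\ln\kappa$ for $\nu=1/3$, and $(\ln\kappa)^{(3\nu-1)/(2\nu)}$ for $\nu>1/3$.

Proof. In case 1), the indices $j\in[s^{1/\nu}/2,\,s^{1/\nu}]$ show that $s\theta(s)$ is at least a positive multiple of $s^{1/\nu}$ on the interval of integration. So $W$ is bounded.

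In case 2), put $s=e^x$ with $1\le x\le n^\nu=1+\ln\kappa$. Then $s\theta(s)=\sum_j\psi(x-j^\nu)$, where $\psi(y)=\exp(y-e^y)$ decays at least exponentially in both directions. The number of $j$ with $j^\nu\in(x-1,x]$ has the order $x^{1/\nu-1}$, and hence so does $1+s\theta(s)$. Thus $W$ has the order $\int_1^{1+\ln\kappa}x^{(1-1/\nu)/2}\,dx$. □

Following [1], a control is *globally optimal* if it minimizes $S_t$ for all $t$ simultaneously.

**Corollary 5.2.** If $\sigma=0$, $d_0\ne0$ and $W(H)$ exceeds an absolute constant, then no globally optimal control exists.

Proof. Comparison with a zero gain shows that such a control has a nonincreasing trajectory. By Theorem 4.1, a periodic control eventually overtakes it whenever $\tau^*<\operatorname{tr}H/(4\lambda_n)$. By Theorem 5.1 and (4.1), this inequality holds for large $W$. □

## 6. THE OPTIMAL CONTROL IN A FIXED DIMENSION

Put $\Pi_j=\prod_{i<j}\ln(e\lambda_i/\lambda_{i+1})$.

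**Theorem 6.1.** There is a constant $C_n$, depending only on $n$, such that under the conditions of Section 2, for every $H$,

$$3^{-n}\,\Pi_n\le\tau^*\le C_n\,\Pi_n .$$

Proof. *Lower bound.* Take a word as in Lemma 5.1 and put $G_j=\sum_t\min(\gamma_t\lambda_j,1)$. The function $\chi(x)=\min(x,1)+\ln\max(x,1)$ is concave and increasing, with $\chi(0)=0$. Moreover

$$\ln(1-2x+2x^2)\ge\chi(x)-3\min(x,1). \tag{6.1}$$

Since $m_{T,j}<m_{0,j}$, we get

$$\chi(\lambda_j/\lambda_{j+1})\,G_{j+1}\le\sum_t\chi(\gamma_t\lambda_j)\le3G_j .$$

Together with $G_1\le T$ and $T/\tau\le2G_n$, this proves the lower bound.

*Upper bound.* Let $P_j$ be the projection onto the coordinates $i>j$. Let $f(\mu)$ be the vector with the coordinates $\min(\lambda_i/\mu,\mu/\lambda_i)$. Consider the inequalities

$$(\mathrm a_j)\quad M_w\le P_{j-1}+\delta f(\lambda_j)f(\lambda_j)^T,\qquad\qquad(\mathrm b_j)\quad M_w\le P_j+\delta f(\lambda_j)f(\lambda_j)^T .$$

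We show that, for every $\delta>0$, each of them is satisfied by a word with at most $C(n,\delta)\Pi_j$ letters. The empty word satisfies $(\mathrm a_1)$. Write $f=f(\lambda_j)$.

*From $(\mathrm a_j)$ to $(\mathrm b_j)$.* Let $w$ satisfy $M_w\le X:=P_{j-1}+\zeta^2ff^T$, where $n\zeta^2\le1$. Put $\gamma=\zeta/\lambda_j$. Since $f^T\lambda\le n\lambda_j$, we have $\gamma X\lambda\le2\zeta f$. Hence

$$XM(\gamma)X\le P_{j-1}D(\gamma)+15\zeta^2ff^T .$$

Repeat the word $w\,(\gamma)\,w$ exactly $q=\lceil\zeta^{-3/2}\rceil$ times. The resulting matrix is at most

$$P_{j-1}D(q\gamma)+n^{-1}\big((1+15n\zeta^2)^q-1\big)ff^T .$$

As $\zeta\to0$, the coefficient of $ff^T$ tends to zero. So does the $j$-th diagonal entry $e^{-2q\zeta}$ of $D(q\gamma)$. The $j$-th coordinate of $f$ equals one, and $(\mathrm b_j)$ follows.

*From $(\mathrm b_j)$ to $(\mathrm a_{j+1})$.* Let $M_w\le U:=P+\delta ff^T$, where $P=P_j$ and $n\delta\le3/8$. For $\lambda_{j+1}/\lambda_j\le r\le1$ put $f^{(r)}=f(r\lambda_j)$. This vector equals $rf$ in the first $j$ coordinates and $f/r$ in the others. Therefore

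$$Pf\le rf^{(r)},\qquad f\le f^{(r)}/r,\qquad f^Tf^{(r)}\le nr .$$

These inequalities imply

$$UPU\le P+3\delta f^{(r)}f^{(r)T},\qquad\text{and}\qquad Uf^{(2r)}\le Pf^{(2r)}+\tfrac38f^{(2r)}\le\tfrac34f^{(r)}\quad\text{if }r\le\tfrac12 .$$

Since $3+7\cdot\frac9{16}<7$, induction on $h$ gives

$$U^{2h+1}\le P+7\delta f^{(r)}f^{(r)T}\qquad\text{for }r=2^{-h}\ge\lambda_{j+1}/\lambda_j .$$

Take $h=\lfloor\log_2(\lambda_j/\lambda_{j+1})\rfloor$. Then $f^{(r)}\le2f(\lambda_{j+1})$ and $2h+1\le3\ln(e\lambda_j/\lambda_{j+1})$. This proves $(\mathrm a_{j+1})$ with $28\delta$ in place of $\delta$.

Finally, $(\mathrm b_n)$ with $\delta=1/(en)$ gives $\rho(A_w)\le1/e$. Hence $\tau^*\le|w|\le C_n\Pi_n$. □

## 7. SOME GENERALISATIONS

Only bounds on the fourth moments were used in Sections 5 and 6. Let the inputs be independent and identically distributed, with $\mathsf E zz^T=H$ diagonal. Suppose that, for some $0<a_1\le1$ and $a_2\ge3$ and for all $d$ and $i$,

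$$\lambda_i^2d_i^2+a_1\lambda_i\,d^THd\le\mathsf E\{z_i^2(z^Td)^2\}\le a_2\lambda_i\,d^THd. \tag{7.1}$$

Independent centred uniform coordinates satisfy (7.1) with $a_1=4/5$. Binary coordinates violate its left half.

Define $\tau^*$ as the infimum of those $\tau$ for which some periodic control gives $S_t=O(e^{-t/\tau})$ for all $d_0$ when $\sigma=0$. For Gaussian inputs this agrees with (3.5).

**Theorem 7.1.** Under (7.1),

$$c\,e^{-CW}\le\frac{\lambda_n\tau^*}{\operatorname{tr}H}\le C\,e^{-cW},$$

where $c,C>0$ depend only on $a_1,a_2$. The ratio $\tau^*/\Pi_n$ lies between two positive constants depending only on $a_1,a_2,n$.

Proof. For $\sigma=0$ we have

$$\big((I-\gamma_tH)^2+a_1\gamma_t^2\lambda\lambda^T\big)m_{t-1}\le m_t\le\big(D(\gamma_t)+a_2\gamma_t^2\lambda\lambda^T\big)m_{t-1}.$$

For the lower bounds we use the left matrix in place of $A$. Negative gains can again be excluded. The ratio in (5.1) becomes $(1-x)^2+a_1x^2/p$, which is at least each of

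$$e^{-C\min(x,1)},\qquad e^{-2p/a_1}\Big(1+\frac{a_1x^2}{2p}\Big),\qquad e^{\chi(x)-C\min(x,1)} .$$

These bounds replace (5.1) and (6.1). For $\gamma_t\ge g(s)$ and $N>2$ we now get $\Delta_t\ge-2/a_1+a_1N/16$. Only the constants in the two proofs change.

For the upper bounds we use the right matrix in place of $M$. In Lemma 5.3 we multiply $\Gamma_k$ by $\sqrt{3/a_2}$ and the number of letters of $w_0$ by $\lceil a_2\rceil$. In Section 6 we replace $15$ by $3+4a_2$. □

## 8. CONCLUSION

The optimality of the constant control for a noiseless system, found in [1] for white inputs, persists up to a bounded factor exactly on those families of Gaussian inputs on which the integral (1.1) is bounded. On the other families a scalar gain alone gives an unbounded speed-up. In a fixed dimension it replaces every ratio $r$ of consecutive eigenvalues in the time constant by $\ln(er)$.

The results concern predetermined gains and inputs independent in time. The two exponents in (1.2) are far apart, so for large $W$ it is the logarithm of the speed-up whose order has been determined. The constants in the constructions were chosen for ease of verification and are too large for direct practical use. The fast controls also pass through states with large errors, so the estimate should be read at the ends of the blocks.
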